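# Beyond the Zooming Dimension: Optimal Adaptation to Policy Regularity in Average Reward Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the regularity of the optimal policy affects regret in average-reward reinforcement learning (RL) for ergodic Lipschitz MDPs with bounded transition densities and stationary densities bounded away from zero. Let $d_{\mathcal S},d_{\mathcal A}$ be the state and action dimensions, $d$ their sum, and $d_z$ the zooming dimension. Let $\gamma\in[0,1]$ be an $L^1$ Hölder exponent of an optimal policy. Every policy admits $\gamma=0$, while monotone, threshold and Lipschitz policies admit $\gamma=1$. We prove that the minimax regret is $T^{1-1/d_{\rm eff}+o(1)}$, where
$$d_{\rm eff}=d_z+2-\big(\gamma d_{\mathcal A}-(d-d_z)\big)_+\min\Big\{1,\frac{d_{\mathcal S}}{\gamma d_{\mathcal A}}\Big\}.\tag{1}$$
Thus the zooming exponent $d_z+2$ can be improved exactly when $\gamma d_{\mathcal A}>d-d_z$. A single algorithm, which is given only $T$, attains (1) for all $(d_z,\gamma)$ simultaneously. The previous guarantee in this setting was $d_{\rm eff}=2d_{\mathcal S}+d_z+3$.

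## 1 Introduction

In RL, an agent controls a Markov decision process (MDP) that it does not know, and tries to earn almost as much as an optimal policy. With continuous states and actions this requires structure, and Lipschitz continuity of rewards and transitions is among the weakest assumptions in use. This work concerns Lipschitz MDPs under the average reward criterion.

Regret bounds for these MDPs have the form $T^{1-1/d_{\rm eff}}$, where $d_{\rm eff}$ is called the effective dimension. The standard way to lower it is *zooming*: the agent refines its grid only near state-action pairs that might be optimal. The size of the near-optimal set is measured by the zooming dimension $d_z\in[d_{\mathcal S},d]$. In episodic RL, zooming gives $d_{\rm eff}=d_z+2$, which matches a lower bound (Cao and Krishnamurthy, 2020; Sinclair et al., 2023). For average reward, Kar and Singh (2025) obtain $d_{\rm eff}=2d_{\mathcal S}+d_z+3$.

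These bounds ignore the shape of the optimal policy, which in many control problems is monotone, of threshold type, or piecewise affine. Zooming searches the actions afresh at each state, even if the answer is almost the same as at a neighboring state. Kar and Singh (2024) exploit policy structure by zooming in policy space. They pay for a cover of the near-optimal policies, which can be exponentially large for nonparametric classes. The state-action analysis of Kar and Singh (2025) was designed to avoid such covers, but it gives up the benefit of policy structure.

This leaves two questions. How much can policy regularity add to zooming? Must the agent know that regularity in advance? We answer both.

### 1.1 Contributions

We give an algorithm, `SaS` (Scout and Spread), that attains (1), and we prove a matching lower bound for every $(d_z,\gamma)$. Since $\gamma=0$ is always allowed, we need no assumption beyond those of Kar and Singh (2025). If an optimal policy has bounded variation and $d_{\mathcal A}\le d_{\mathcal S}$, then $d_{\rm eff}=d_{\mathcal S}+2$, however large $d_z$ is. The proof has three main ingredients.

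1. *Sharing Discoveries between States*: Each region tests a small random part of its candidate actions and passes its discoveries to its neighbors. The difficulty is that an action may be good in one region and useless in the next. We show that such actions cannot hide the optimal policy unless they themselves improve many states (Lemma D.2).

2. *Exploration That Pays for Itself*: The agent guesses the multiscale geometry of the optimal policy at random. The expensive part of the search runs only where improvements have already been found, so its cost is bounded by the suboptimality of the current policy (Proposition C.1). Wrong guesses therefore do not affect the regret exponent.

3. *Discontinuous Policies*: An $L^1$ modulus of continuity is enough to find, over any set of states, a large tree-shaped piece of the policy's graph (Lemma D.1). This lets us treat policies with jumps.

### 1.2 Past Works

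*Lipschitz Bandits*: Zooming is due to Kleinberg et al. (2008), and Slivkins (2014) extended it to contexts. Against Lipschitz policies, Cesa-Bianchi et al. (2017) obtain $d_{\rm eff}=d+2$ and note that they know of no matching lower bound. Krishnamurthy et al. (2020) give zooming bounds for general policy classes, in which the entropy of the class multiplies the cost of searching actions. Akhavan et al. (2024) remove $d_{\mathcal A}$ from the exponent under convexity.

*Non-episodic RL*: Finite MDPs are well understood; see Zamir et al. (2026). Ortner and Ryabko (2012) treat continuous states with finitely many actions. Kar and Singh (2025) is the closest work to ours. For discounted MDPs with a simulator and a low-rank $Q$-function, Shah et al. (2020) replace $d$ by $\max\{d_{\mathcal S},d_{\mathcal A}\}$.

*Adaptation*: Unknown reward smoothness has a polynomial price in continuum-armed bandits (Locatelli and Carpentier, 2018; Hadiji, 2019). So does selection among general policy classes (Marinov and Zimmert, 2021). We show that unknown policy regularity has no such price in our setting.

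*Borrowed Techniques*: Rollout-based policy improvement follows Kakade and Langford (2002) and, for ergodic MDPs, Wei et al. (2020). Alternating random search with propagation to neighbors is the idea of PatchMatch (Barnes et al., 2009). We also use bitwise group testing (Du and Hwang, 2000), regularization of trees by pigeonholing (Bourgain, 2010), and the lower bound method of Auer et al. (2002).

## 2 Problem Setup

**Notation.** Logarithms are in base 2, $\|\cdot\|$ is the sup norm, $\lambda$ is Lebesgue measure, and $x_+=\max\{x,0\}$. We write $\mathrm{sp}(f)=\sup f-\inf f$ and $\|\mu\|_{TV}=\sup_B|\mu(B)|$. In (1), the subtracted term is zero when $\gamma=0$.

Let $\mathcal M=(\mathcal S,\mathcal A,p,r)$, with $\mathcal S=[0,1]^{d_{\mathcal S}}$, $\mathcal A=[0,1]^{d_{\mathcal A}}$ and $d_{\mathcal S},d_{\mathcal A}\ge1$. At time $t$ the agent sees $s_t$ and plays $a_t$. It receives a reward in $[0,1]$ with mean $r(s_t,a_t)$ and moves to $s_{t+1}\sim p(s_t,a_t,\cdot)$. The joint law of the reward and the next state depends only on $(s_t,a_t)$. Neither $p$ nor $r$ is known.

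A policy is a measurable map $\phi:\mathcal S\to\mathcal A$. We write $Pf(s,a)=\int f(s')\,p(s,a,ds')$ and $P_\phi f(s)=Pf(s,\phi(s))$.

**Assumption 2.1 (Lipschitz continuity).** For all $z,z'\in\mathcal S\times\mathcal A$, we have $|r(z)-r(z')|\le L_r\|z-z'\|$ and $\|p(z,\cdot)-p(z',\cdot)\|_{TV}\le L_p\|z-z'\|$.

**Assumption 2.2 (Uniform ergodicity).** There are $C<\infty$ and $\alpha<1$ such that every policy $\phi$ has a stationary law $\mu_\phi$ with $\|P_\phi^t(s,\cdot)-\mu_\phi\|_{TV}\le C\alpha^t$ for all $s,t$.

**Assumption 2.3 (Densities).** There are $0<\kappa\le\bar\kappa$ such that $p(z,\cdot)\le\bar\kappa\lambda$ for all $z$, and $\mu_\phi\ge\kappa\lambda$ for all $\phi$.

Stationarity then gives $\mu_\phi\le\bar\kappa\lambda$. Let $J(\phi)$ be the average reward of $\phi$, let $J^\star=\sup_\phi J(\phi)$, and let $\Delta(\phi)=J^\star-J(\phi)$. The regret is
$$\mathcal R(T)=TJ^\star-\sum_{t=0}^{T-1}r(s_t,a_t).$$
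The relative value function of $\phi$ is $h_\phi=\sum_{t\ge0}\big(P_\phi^t r(\cdot,\phi(\cdot))-J(\phi)\big)$. Its action value and advantage are
$$Q_\phi=r-J(\phi)+Ph_\phi,\qquad A_\phi(s,a)=Q_\phi(s,a)-h_\phi(s).$$

The optimal discounted value functions have uniformly bounded spans and Lipschitz constants. Hence the vanishing discount argument gives a bounded $h$ with $J^\star+h(s)=\max_a\{r(s,a)+Ph(s,a)\}$. Define
$$\mathrm{gap}(s,a)=J^\star+h(s)-r(s,a)-Ph(s,a),\qquad\mathcal Z_\beta=\{z:\mathrm{gap}(z)\le\beta\}.$$

**Zooming dimension.** We say that $\mathcal M$ has zooming dimension at most $d_z\in[d_{\mathcal S},d]$ if, for every $\beta\in(0,1]$, the set $\mathcal Z_\beta$ is covered by $c_z\beta^{-d_z}$ balls of radius $\beta$. Kar and Singh (2025) use a constant multiple of this radius, which changes only $c_z$.

**Policy regularity.** A policy $\phi$ is *$\gamma$-regular* if there are measurable maps $f^1,\dots,f^M:\mathcal S\to\mathcal A$ such that $\phi(s)\in\{f^1(s),\dots,f^M(s)\}$ for every $s$, and each map $f$ among them satisfies
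$$\int_{\mathcal S\cap(\mathcal S-u)}\|f(s+u)-f(s)\|\,ds\le L\|u\|^\gamma\qquad\text{for all }u\ne0.\tag{2}$$

Let $\mathfrak M(d_z,\gamma)$ be the class of MDPs that satisfy Assumptions 2.1–2.3, have zooming dimension at most $d_z$, and have a $\gamma$-regular optimal policy. The *class constants* $L_r,L_p,C,\alpha,\kappa,\bar\kappa,c_z,L,M$ are fixed and unknown to the agent.

## 3 Algorithm

`SaS` improves one policy repeatedly. Its parameters are
$$\Lambda=\lceil\log^2T\rceil,\quad \ell=2^{\lceil\sqrt{\log T\,\log\Lambda}\,\rceil},\quad\rho_i=\ell^{-i},\quad\sigma_i=\Lambda\rho_i,\quad t_q=\rho_q^{-(d_{\mathcal S}+2)}.$$

**Definition 3.1 (Cells).** The state cells of level $i$ are the cubes of side $\rho_i$ in the regular partition of $\mathcal S$. Action cells are defined likewise. Boundaries are assigned so that the partitions are nested. The children of a cell are the cells of the next level inside it.

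Time is divided into epochs $q=2,3,\dots$. Epoch $q$ has $\ell^{d_{\mathcal A}+8}$ episodes, each of exactly $\ell t_q$ steps. The current policy $\phi$ is constant on state cells of level $q$ and is fixed within an episode. The agent follows $\phi$ except where stated below.

**Queries.** A query $(X,a,m)$ tests action $a$ on the state cell $X$ with *precision* $m$. It estimates
$$\bar A(X,a)=\frac1{\mu_\phi(X)}\int_XA_\phi(s,a)\,\mu_\phi(ds).$$

Data come from *trials* of $2\Lambda$ steps. The first $\Lambda$ steps follow $\phi$ and lead to a state $s$. If $s$ belongs to the cell of an open query $(X,a,m)$, the agent tosses a fair coin. It plays $a$ on heads and $\phi(s)$ on tails, and then follows $\phi$ again. Let $Y$ be the sum of the last $\Lambda$ rewards of the trial. The query receives the *report* $2Y$ on heads and $-2Y$ on tails.

Let $\bar y_n$ be the mean of the first $n$ reports, and let $\omega_n=\Lambda^{3/2}/\sqrt n$. The query is *rejected* and closed as soon as $\bar y_n<-5\omega_n$. Otherwise it is *passed* after $N_m=\Lambda\rho_m^{-2}$ reports. A passed query is also *won* if $\bar y_{N_m}\ge5\sigma_m$. Note that $\omega_{N_m}=\sigma_m$.

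An *$(i,j)$-round* serves at most one query, of precision at most $j$, in each state cell of level $i$. It lasts $\Lambda^2\rho_j^{-2}\rho_i^{-d_{\mathcal S}}$ trials. Queries still open at its end are rejected.

**Definition 3.2 (Plan).** A plan in epoch $q$ consists of:

- a depth $j\in\{1,\dots,q-1\}$;
- action levels $0=m_0\le m_1\le\dots\le m_j=j$ with $m_i\le i$;
- branching numbers $b_1,\dots,b_j$, each a power of two in $[1,\ell^{d_{\mathcal S}}]$.

We set $m_{-1}=0$, $\nu=\prod_{i=1}^j(b_i\ell^{-d_{\mathcal S}})$, and $\mathrm{cap}_i=\lfloor\nu t_q\rho_j^2\rho_i^{d_{\mathcal S}}\rfloor$.

A plan guesses that $\phi$ can be improved by about $\sigma_j$ on a tree of state cells with branching numbers $b_i$, and that on each level-$i$ cell of this tree the improving actions lie in one action cell of level $m_i$. The following procedure looks for these actions and records them in a *proposal* $\psi$.

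> **Algorithm 1:** `Search`$(X,\mathcal L)$
>
> **Input:** a state cell $X$ of level $i$, and a list $\mathcal L$ of action cells of level $m_{i-1}$. The action cells of each level carry distinct nonzero binary labels of length $\Lambda-1$.
>
> 1. **Zoom.** For $m=m_{i-1},\dots,m_i$:
>    - If $|\mathcal L|>\mathrm{cap}_i$, return failure.
>    - For each $B\in\mathcal L$, query $(X,\text{center of }B,m)$, and delete $B$ if rejected.
>    - If $m<m_i$, replace each remaining cell by its children.
> 2. **Leaf.** If $i=j$, stop here. If a query of precision $j$ was won, set $\psi$ equal to its action on $X$ and return success. Otherwise return failure.
> 3. **Scout.** For each child $X'$ of $X$:
>    - Form $\mathcal L_{X'}$ by keeping each member of $\mathcal L$ independently with probability $\min\{1,\Lambda/b_{i+1}\}$.
>    - For $n=1,\dots,\Lambda-1$, call `Search`$(X',\{B\in\mathcal L_{X'}:\text{bit }n\text{ of }B\text{ is }1\})$.
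>    - Read the results as a binary string, with 1 for success. If it labels a member of $\mathcal L$, that member is the *nominee* of $X'$.
> 4. **Spread.** If there are nominees, call `Search`$(X',\{\text{all nominees}\})$ for every child $X'$.
> 5. Return success if at least $b_{i+1}/2$ children had a successful call in steps 3–4. Otherwise return failure.

Cells of the same level execute their calls in lockstep. Each potential list at level $i$ has $\mathrm{cap}_i$ $(i,j)$-rounds reserved for it, whether or not it uses them. Appendix B checks that this schedule fits in an episode.

> **Algorithm 2:** Scout and Spread (`SaS`)
>
> **Input:** horizon $T$. Start from any constant policy $\phi$. In each episode of epoch $q$:
>
> 1. Set $\psi=\phi$. Draw a move uniformly from the set of all plans and the *copy moves* of levels $0,\dots,q-1$.
> 2. For a plan, call `Search`$(\mathcal S,\{\mathcal A\})$. For the copy move of level $i$, draw a uniform point $s_X$ in each level-$i$ state cell $X$, and set $\psi=\phi(s_X)$ on $X$.
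> 3. **Merge.** In one $(q,q)$-round, query $(X,\psi(X),q)$ for every level-$q$ state cell $X$.
> 4. At the end of the episode, replace $\phi$ by $\psi$ on the cells whose merge query was won.

## 4 Regret Analysis

The algorithm measures advantages, whereas $d_z$ is defined through gaps. The following lemma connects the two. It is proved in Appendix A.

**Lemma 4.1.** Let $g_\phi(s)=\mathrm{gap}(s,\phi(s))$. Then $\int g_\phi\,d\mu_\phi=\Delta(\phi)$. Moreover, there is a $C_1$, depending only on the class constants, such that for all $\phi,s,a$,
$$\mathrm{gap}(s,a)\le g_\phi(s)-A_\phi(s,a)+C_1\Delta(\phi).$$

The identity is Lemma 4.1 of Kar and Singh (2025).

**Remark (Regarding Assumptions).** Kar and Singh (2025) use Assumptions 2.1 and 2.2, with ergodicity constants common to all policies in their analysis, and the lower bound in Assumption 2.3. They also bound the partial derivatives of the transition densities by $C_p$. This implies our upper bound with $\bar\kappa=1+d_{\mathcal S}C_p$.

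We now state our main result.

**Theorem 4.2.** There are $c$, depending only on $d_{\mathcal S},d_{\mathcal A}$, and $T_0$, depending also on the class constants, such that the following holds. For all $d_z\in[d_{\mathcal S},d]$, $\gamma\in[0,1]$, $\mathcal M\in\mathfrak M(d_z,\gamma)$, initial states and $T\ge T_0$, `SaS` satisfies
$$\mathbb E\,\mathcal R(T)\le T^{1-1/d_{\rm eff}}\;2^{c\sqrt{\log T\,\log\log T}},$$
with $d_{\rm eff}$ given by (1).

*Proof sketch.* Let $\epsilon_q=t_q^{-1/d_{\rm eff}}$, and ignore powers of $\ell=T^{o(1)}$. The regret of an episode consists of (a) the loss $t_q\Delta(\phi)$ from following $\phi$, and (b) the cost of queries.

**Bounding** (a): Step 1: For some $j$, the optimal policy has advantage at least $\rho_j$ on a set of volume $v$, where $v\rho_j\ge\Delta(\phi)$. Either a copy move makes progress, or much of this set carries a tree described by a plan (Lemma D.1).

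Step 2: With that plan, `Search` succeeds unless a list exceeds its cap (Lemma D.2).

Step 3: The lists are limited by both $d_z$ and $\gamma$, and they respect the caps when $\Delta(\phi)\gg\epsilon_q$ (Lemma D.3 and Proposition D.4). There are only $T^{o(1)}$ moves, so the expected suboptimality falls to $\epsilon_q$ within the epoch.

**Bounding** (b): Spreading is charged to the improvements that triggered it. The remaining calls examine a very sparse sample of the near-optimal set. The total is at most $t_q(\Delta(\phi)+\epsilon_q)$ for every plan (Proposition C.1).

The complete proof is in Appendices A–E. ∎

**Theorem 4.3.** There are class constants and $c'>0$, depending only on $d_{\mathcal S},d_{\mathcal A}$, such that for all $d_z\in[d_{\mathcal S},d]$, $\gamma\in[0,1]$, $T\ge2$, and every algorithm,
$$\sup_{\mathcal M\in\mathfrak M(d_z,\gamma)}\mathbb E\,\mathcal R(T)\ge c'\,T^{1-1/d_{\rm eff}}-2.$$
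This holds even if rewards are deterministic and the algorithm knows $r$, $d_z$ and $\gamma$.

The proof is in Appendix F.

## 5 Examples

Condition (2) holds with $\gamma=1$ for maps of bounded variation. In particular, it holds if the variation of $f$ along axis-parallel lines is uniformly bounded. This covers Lipschitz policies, policies whose components are monotone in each state coordinate, and policies that are affine on finitely many polytopes. Taking $M>1$ also covers every policy with finitely many values, however irregular its switching sets are.

If the gap grows quadratically around a Lipschitz optimal policy, then $d_z=d_{\mathcal S}+d_{\mathcal A}/2$. The first three rows below show this case. The last three columns are effective dimensions.

| $(d_{\mathcal S},d_{\mathcal A})$ | $d_z$ | $\gamma$ | Kar and Singh (2025) | $d_z+2$ | `SaS` |
|---|---|---|---|---|---|
| (2, 2) | 3 | 1 | 10 | 5 | 4 |
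| (2, 4) | 4 | 1 | 11 | 6 | 5 |
| (10, 10) | 15 | 1 | 38 | 17 | 12 |
| (10, 10) | 15 | 1/2 | 38 | 17 | 17 |
| (10, 10) | 18 | 1/2 | 41 | 20 | 17 |

## 6 Conclusion

We have found the minimax regret exponent as a joint function of the zooming dimension and the regularity of the optimal policy, and shown that one algorithm attains it without knowing either. The $T^{o(1)}$ factor is large, so we make no claim about practical horizons. It remains open to make this factor polylogarithmic, to drop the lower bound on stationary densities, and to treat policies of smoothness greater than one.

---

# Supplementary Material

**Organization of the Appendix.** Appendix A proves general facts about the MDP. Appendix B analyzes queries and merges. Appendix C bounds the cost of an episode, and Appendix D bounds its progress from below. Appendices E and F prove the two theorems.

**Conventions.** In Appendices A–E, $T$ is sufficiently large. Constants $C_1,C_2,\dots$ depend on the dimensions and the class constants. We write $x\lessapprox y$ if $x\le\ell^cy$ for some $c$ depending only on the dimensions. A quantity is *negligible* if it is $O(T^{-n})$ for every $n$, uniformly over the class. We analyze the last episode as if it ran to completion.

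Epoch $q$ begins only if $t_{q-1}\le T$. Then $(q-1)\log\ell\le\frac13\log T$, so $\Lambda^{q-1}\le\ell^{1/3}$. Hence
$$t_q\le\ell^{d_{\mathcal S}+2}T,\qquad\Lambda^{q+5}\le\ell,\qquad2q^2(d\log\ell+1)\le\Lambda.\tag{3}$$
In particular, the labels in Algorithm 1 exist, and there are at most $\Lambda^{q+1}\le\ell$ moves.

Put $w=d_z-d_{\mathcal S}\in[0,d_{\mathcal A}]$. Let $\theta=\min\{1,d_{\mathcal S}/(\gamma d_{\mathcal A})\}$ if $\gamma d_{\mathcal A}>d-d_z$, and $\theta=0$ otherwise. Then
$$D:=d_{\rm eff}-2=d_{\mathcal S}+(1-\theta)w+\theta(1-\gamma)d_{\mathcal A}.$$
Since $\theta\gamma d_{\mathcal A}\le d_{\mathcal S}$, we have $D\ge(1-\theta)w+\theta d_{\mathcal A}$. Therefore
$$D\ge\max\{d_{\mathcal S},\,w,\,\theta d_{\mathcal A}\}.\tag{4}$$
Also, $\theta d_{\mathcal A}\ge1$ whenever $\theta>0$. Finally, set $\epsilon_q=t_q^{-1/(D+2)}\ge\rho_q$.

## A General Results for MDPs

Assumption 2.2 gives $|h_\phi|\le C/(1-\alpha)$, and the definition of $h_\phi$ gives $A_\phi(s,\phi(s))=0$. By Assumption 2.1, $Q_\phi$ is Lipschitz with constant $L_r+L_p\,\mathrm{sp}(h_\phi)$. So for large $T$, $|A_\phi|\le\Lambda$ and $Q_\phi$ is $(\Lambda/2)$-Lipschitz, for every $\phi$. Stationarity of $\mu_{\phi'}$ gives
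$$J(\phi')-J(\phi)=\int A_\phi(s,\phi'(s))\,\mu_{\phi'}(ds).\tag{5}$$

### A.1 Proof of Lemma 4.1

Let $u=h-h_\phi$ and $\Delta=\Delta(\phi)$. Adding the definitions gives
$$\mathrm{gap}(s,a)+A_\phi(s,a)=\Delta+u(s)-Pu(s,a).$$
At $a=\phi(s)$ this reads $g_\phi=\Delta+u-P_\phi u$. Integrating against $\mu_\phi$ proves the identity. Subtracting the two equations shows that it suffices to prove $\mathrm{sp}(Pu)\le C_1\Delta$.

Iteration gives $u=\sum_{t<n}P_\phi^tg_\phi-n\Delta+P_\phi^nu$. By Assumption 2.3,
$$0\le PP_\phi^tg_\phi\le\bar\kappa\int g_\phi\,d\lambda\le\bar\kappa\Delta/\kappa.$$
By Assumption 2.2, $\mathrm{sp}(P_\phi^nu)\le2C\alpha^{n-1}\mathrm{sp}(Pu)$. Choose $n$ with $2C\alpha^{n-1}\le\frac12$. Then $\mathrm{sp}(Pu)\le n\bar\kappa\Delta/\kappa+\frac12\mathrm{sp}(Pu)$, which proves the claim. ∎

## B Properties of Queries and Merges

In Appendices B–D we fix the history before an episode of epoch $q$. Let $\phi$ be its policy, $\phi^+$ the next policy, and $\Delta=\Delta(\phi)$.

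**Episode duration.** Each call makes at most $\Lambda$ calls to each child. So a state cell handles at most $(j+1)\Lambda^j\le\ell$ lists. The rounds reserved for one list take at most $2\Lambda^3t_q$ steps, and so does the merge. Summing over levels, the schedule takes at most $((j+1)^2\Lambda^j+1)\,2\Lambda^3t_q\le\ell t_q$ steps, by (3).

The *cost* of a query $(X,a,m)$ that uses $n$ reports is $n(-\bar A(X,a))_+$. An *ideal episode* runs the same code, except that each query draws its result and its number of reports independently of everything else, from a law depending only on $(X,a,m)$.

**Lemma B.1.** These laws can be chosen so that the records of random choices and query outcomes in the real and ideal episodes are at negligible total variation distance, and every ideal query satisfies:

- **(Q1)** It is passed if $\bar A\ge-4\sigma_m$. If it is passed, then $\bar A\ge-6\sigma_m$.
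- **(Q2)** It is won if $\bar A\ge6\sigma_m$. If it is won, then $\bar A\ge4\sigma_m$.
- **(Q3)** Its cost is at most $9\Lambda^2/\rho_m$.

Moreover, the expected regret over any fixed initial segment of the real episode is at most $\ell t_q\Delta+C_2$ plus the expected total cost of the ideal episode.

*Proof.* An episode has polynomially many trials in $T$. Given the past, the state reached in the middle of a trial is within $C\alpha^\Lambda$ of $\mu_\phi$ in total variation. At a negligible loss, we may therefore take these states to be independent with law $\mu_\phi$.

In an $(i,j)$-round, each cell is hit at least $\kappa\Lambda^2\rho_j^{-2}\ge2N_j$ times in expectation. By a Chernoff bound, a query remains open with negligible probability. So we may extend each round to infinitely many trials. The report sequences of distinct cells are then independent, and each is i.i.d.

Reports lie in $[-2\Lambda,2\Lambda]$ and have mean $\bar A+O(\alpha^\Lambda)$. By Hoeffding's inequality, $|\bar y_n-\bar A|\le\omega_n$ for all $n\le N_m$, except with probability $2N_m\exp(-\Lambda/32)$. Condition each query on its own accuracy event. This preserves independence and defines the ideal laws.

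Since $\omega_n\ge\omega_{N_m}=\sigma_m$, (Q1) and (Q2) follow. If a query uses $n\ge2$ reports, it was not rejected at $n-1$, so $\bar A\ge-6\omega_{n-1}$. Its cost is then at most $6n\omega_{n-1}\le9\Lambda^2/\rho_m$. If $n=1$, its cost is at most $\Lambda$. This proves (Q3).

For the last claim, write
$$J^\star-r(s_t,a_t)=\Delta-A_\phi(s_t,a_t)+Ph_\phi(s_t,a_t)-h_\phi(s_t).$$
The last two terms telescope in expectation. The advantage vanishes except at the middle step of a trial. Given the history before that trial, the mean of $-A_\phi$ at this step is, up to a negligible error, at most $\sum\mu_\phi(X)(-\bar A(X,a))_+$, where the sum is over open queries. Up to a negligible error, this is the expected increase in total cost. These increases are nonnegative, so summing proves the claim. ∎

Until the end of Appendix D we work in the ideal episode. For a plan of depth $j$, let $G$ be the union of the level-$j$ state cells at which some call succeeded.

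**Lemma B.2 (Merge).** For every move,
$$J(\phi^+)-J(\phi)\ge\kappa\int\big(A_\phi(s,\psi(s))-7\sigma_q\big)_+\,ds.\tag{6}$$
For a plan of depth $j$, we have $\Delta\ge J(\phi^+)-J(\phi)\ge\rho_j\lambda(G)$.

*Proof.* Both $\phi$ and $\psi$ are constant on each level-$q$ cell. Hence $A_\phi(s,\psi(s))=Q_\phi(s,\psi(s))-Q_\phi(s,\phi(s))$ varies by at most $\sigma_q$ there. By (Q2), it is positive throughout each cell whose merge query is won. If it reaches $7\sigma_q$ anywhere in a cell, that query is won. Now (5) and Assumption 2.3 give (6).

On a level-$j$ cell $X\subset G$, (Q2) gives $\bar A(X,\psi(X))\ge4\sigma_j$. So $X$ contributes at least
$$\bar\kappa^{-1}\mu_\phi(X)(4\sigma_j-7\sigma_q)\ge(\kappa/\bar\kappa)\sigma_j\lambda(X)$$
to the integral in (6). Finally, $\kappa^2\Lambda/\bar\kappa\ge1$. ∎

The next lemma is the only place where the zooming dimension is used.

**Lemma B.3.** Fix $j$ and $K\ge\Lambda$ with $\Delta\le K\rho_j$. Call a state cell *typical* if the $\mu_\phi$-average of $g_\phi$ is at most $K\rho_j$ on it and on each of its ancestors.

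1. The union of the atypical cells has volume at most $\Delta/(\kappa K\rho_j)$.
2. There is a function $W:\mathcal S\to[1,\infty)$ with $\int W\,d\lambda\le\ell^{d_{\mathcal A}+1}K^d\rho_j^{-w}$ and the following property. For each plan of depth $j$, typical cell $X$, and action level $m$, all level-$m$ lists at $X$ lie in a nonrandom set $\mathcal W(X,m)$ of size at most $\inf_XW$.

*Proof.* The maximal cells on which the average exceeds $K\rho_j$ are disjoint, and $\int g_\phi\,d\mu_\phi=\Delta$. With $\mu_\phi\ge\kappa\lambda$, this proves part 1.

Let $\beta_m=(C_1+7)K\rho_m$, and let $X_m(s)$ be the level-$m$ cell containing $s$. Let $W_m(s)$ count the level-$m$ action cells $B$ such that $X_m(s)\times B$ meets $\mathcal Z_{\beta_m}$.

If $\beta_m\le1$, at most $c_z\beta_m^{-d_z}(2\beta_m/\rho_m+2)^d$ such product cells meet $\mathcal Z_{\beta_m}$. If $\beta_m>1$, there are only $\rho_m^{-d}\le(\beta_m/\rho_m)^d$ product cells. In both cases, $\int W_m\,d\lambda\le C_3K^d\rho_m^{-w}$. Put $W=\ell^{d_{\mathcal A}}(1+\sum_{m\le j}W_m)$.

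Suppose a query $(X,a,m)$ is passed at a typical cell $X$. By (Q1) and Lemma 4.1, the average of $\mathrm{gap}(\cdot,a)$ over $X$ is at most $\beta_m$. The level of $X$ is at least $m$, so the queried action cell is counted by $W_m(s)$ for every $s\in X$.

Every list at $X$ is either $\{\mathcal A\}$, or consists of cells passed at the parent of $X$, or consists of children of cells passed at $X$. Part 2 follows. ∎

## C Cost of Exploration

For a plan, define
$$\nu_i=\prod_{k=i+1}^j(b_k\ell^{-d_{\mathcal S}})\in[\nu,1],\qquad U_i=\nu_i\rho_i^{d_{\mathcal S}}.$$
Then $U_0=\nu$, $U_j=\rho_j^{d_{\mathcal S}}$, and $U_{i-1}=b_iU_i$. By induction using step 5 of Algorithm 1, a successful call at a level-$i$ cell $X$ implies
$$\lambda(G\cap X)\ge2^{i-j}U_i\ge\nu\lambda(X)/\ell.\tag{7}$$

**Proposition C.1.** For every move, the expected total cost is $\lessapprox t_q(\Delta+\epsilon_q)$.

*Proof.* By (Q3), the merge costs $\lessapprox\rho_q^{-d_{\mathcal S}-1}=t_q\rho_q\le t_q\epsilon_q$. Copy moves make no other queries.

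Consider a plan. By the caps and (Q3), for any $\Omega\subset\mathcal S$, the search queries at cells contained in $\Omega$ have total cost
$$\lessapprox\nu t_q\rho_j\lambda(\Omega).\tag{8}$$
If $\nu\rho_j\le\Delta+\epsilon_q$, take $\Omega=\mathcal S$ and we are done. Otherwise $\Delta\le\rho_j$, and Lemma B.3 applies with $K=\Lambda$. We divide the calls into three groups.

*Spreading calls and their descendants.* Let $\Omega$ be the union of the cells at which step 4 is executed with a nonempty set of nominees. Labels are nonzero, so each such cell $X$ has a child with a successful call. By (7), $\lambda(G\cap X)\ge\nu\lambda(X)\ell^{-d_{\mathcal S}-1}$. Summing over the maximal such cells gives $\lambda(\Omega)\lessapprox\lambda(G)/\nu$. By (8) and Lemma B.2, this group costs $\lessapprox t_q\rho_j\lambda(G)\le t_q\Delta$.

*Calls at atypical cells.* By (8) and Lemma B.3, these cost $\lessapprox t_q\Delta$.

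*All other calls.* These are at typical cells and are reached from the root through scouting calls only. Fix one potential list of such a call, at a level-$i$ cell $X$. A given action cell appears in it only if its ancestors were kept in all $i$ samplings. This has probability at most
$$\prod_{k\le i}\frac{\Lambda}{b_k}=\frac{\Lambda^iU_i}{U_0}\le\frac{\ell\,\lambda(X)}{\nu}.$$
So the expected length of the list is at most $(\ell/\nu)\int_XW\,d\lambda$. Summing over cells and lists, this group makes $\lessapprox\rho_j^{-w}/\nu$ queries in expectation. Since $\rho_j\ge\nu\rho_j>\epsilon_q$, (Q3) and (4) bound their expected cost by
$$\lessapprox\frac{\rho_j^{-w}}{\nu\rho_j}\le\epsilon_q^{-w-1}\le\epsilon_q^{-D-1}=t_q\epsilon_q.\qquad∎$$

## D Guarantee on Policy Improvement

A *sheet* for a plan is a tree of state cells with root $\mathcal S$ and leaves at level $j$, in which every cell of level $i-1$ has exactly $b_i$ children. Each of its level-$i$ cells $X$ is assigned an action cell $B(X)$ of level $m_i$, with $B(X')\subset B(X)$ whenever $X'$ is a child of $X$. The level-$i$ cells of a sheet have total volume $\nu/\nu_i$.

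**Lemma D.1 (Existence of a sheet).** Let $f$ satisfy (2), let $1\le j<q$, and let $E\subset\mathcal S$ have volume at least $v/4>0$. There are a plan of depth $j$ and a sheet for it such that:

1. every leaf $X$ contains a point $s\in E$ with $f(s)\in B(X)$;
2. $\nu\ge v\,\ell^{-(d_{\mathcal A}+2)}$;
3. for every $i<j$ there is $k\in\{i+1,\dots,j\}$ with $\rho_{m_i}\lessapprox\rho_k^\gamma\nu_k/v$.

*Proof.* For $k<j$, let $f_k(s)$ be the Lebesgue average of $f$ over $X_k(s)$, and put $f_j=f$. Jensen's inequality and (2) give, for $1\le k\le j$,
$$\int\|f_k-f_{k-1}\|\,d\lambda\le\int\|f-f_{k-1}\|\,d\lambda\le\rho_{k-1}^{-d_{\mathcal S}}\int_{\|u\|\le\rho_{k-1}}L\|u\|^\gamma\,du\le2^{d_{\mathcal S}}L\rho_{k-1}^\gamma.\tag{9}$$

*Step 1: Action levels.* Let $n_k(s)$ be the largest $n\in\{0,\dots,k-1\}$ with $\|f_k(s)-f_{k-1}(s)\|\le\rho_n$. The sequence $(n_1,\dots,n_j)$ takes at most $\Lambda^j$ values. So it is constant on some $E'\subset E$ with $\lambda(E')\ge v/\ell$.

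Set $m_i=\min_{k>i}n_k$ for $i<j$, and $m_j=j$. These levels are nondecreasing and satisfy $m_i\le i$. By telescoping,
$$\|f(s)-f_i(s)\|\le j\rho_{m_i}\qquad\text{for }s\in E'.\tag{10}$$

*Step 2: The tree.* In each level-$j$ cell $X$ that meets $E'$, choose $s\in E'$ and let $B(X)$ be the level-$j$ action cell containing $f(s)$. These leaves have total volume at least $v/\ell$. For $i=j-1,\dots,0$, prune as follows.

- Consider a level-$i$ cell $X$ with retained children $X'$. By (10), the level-$m_i$ ancestors of their cells $B(X')$ take at most $(2j+2)^{d_{\mathcal A}}$ values. Let $B(X)$ be the most frequent value, and discard the other children.
- Discard further children to round their number down to a power of two.
- Choose the value $b_{i+1}$ of this number that retains the most leaves over all $X$, and discard the cells $X$ with other values.

At each stage all retained children have equally many leaves. By (3), each stage loses a factor of at most $(2j+2)^{d_{\mathcal A}}\cdot2(d_{\mathcal S}\log\ell+1)\le\Lambda^{d_{\mathcal A}+1}$. This proves parts 1 and 2.

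*Step 3: The bound on $m_i$.* Choose $k>i$ with $m_i=n_k$. If $n_k=k-1$, then $\rho_{n_k}\le\ell\rho_k^\gamma$. This suffices because $\nu_k\ge\nu\gtrapprox v$.

Otherwise, $\|f_k-f_{k-1}\|>\rho_{n_k}/\ell$ on $E'$. If $k<j$, this function is constant on level-$k$ cells, so the inequality holds on all level-$k$ cells of the sheet. Their volume is $\nu/\nu_k\gtrapprox v/\nu_k$. If $k=j$, then $E'$ itself has volume $\gtrapprox v=v/\nu_j$. In both cases (9) gives part 3. ∎

Call a sheet *good* if, for each of its cells $X$, the queries at $X$ for $B(X)$ and its ancestors are always passed, and at each leaf the query for $B(X)$ is always won. The *relaxed search* is the ideal search with the caps removed at the cells of the sheet. Lemma B.3 applies to it unchanged.

**Lemma D.2.** If the plan has a good sheet, the root call of the relaxed search fails with negligible probability.

*Proof.* Let $\delta_i$ be the largest failure probability of a call at a level-$i$ sheet cell $X$ whose input list has a member containing $B(X)$. Then $\delta_j=0$.

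Let $i<j$, $B=B(X)$ and $b=b_{i+1}$. Condition on the list at the end of step 1, which contains $B$. For each of the $b$ children $X'$ in the sheet, define two events:

- $I_{X'}$: the cell $B$ is kept in $\mathcal L_{X'}$.
- $F_{X'}$: a scouting call at $X'$ succeeds for some bit at which the label of $B$ is $0$.

The inputs of the calls that define $F_{X'}$ do not depend on whether $B$ was kept. Calls use fresh randomness, so the family $(F_{X'})$ is independent of the family $(I_{X'})$.

If at least $b/2$ of the events $F_{X'}$ occur, the call at $X$ succeeds. Otherwise, more than $b/2$ sheet children do not satisfy $F_{X'}$. Given $(F_{X'})$, one of them satisfies $I_{X'}$, except with probability at most $(1-\min\{1,\Lambda/b\})^{b/2}\le\exp(-\Lambda/2)$.

Outside a further event of unconditional probability at most $b\Lambda\delta_{i+1}$, every call at a sheet child whose input contains $B$ succeeds. A child satisfying $I_{X'}$ but not $F_{X'}$ then produces exactly the label of $B$. So $B$ is a nominee, and the spreading calls succeed at all $b$ sheet children. Thus
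$$\delta_i\le\exp(-\Lambda/2)+\ell^{d_{\mathcal S}}\Lambda\,\delta_{i+1}.$$
Since $(\ell^{d_{\mathcal S}}\Lambda)^j$ is polynomial in $T$, $\delta_0$ is negligible. ∎

**Lemma D.3.** Suppose that at each sheet cell $X$, all level-$m$ lists lie in a nonrandom set $\mathcal W(X,m)$ of size at most $W^\star$. Put
$$\Gamma=\max_{0\le i\le j}\frac{\min\{W^\star,(\rho_{m_i}/\rho_j)^{d_{\mathcal A}}\}}{U_i}.$$
Except with negligible probability, every list of the relaxed search at a level-$i$ sheet cell has length $\lessapprox\Gamma U_i$.

*Proof.* Fix a potential level-$m$ list at a level-$i$ sheet cell $X$. In the chain of calls leading to it, consider the last spreading call, or the root call if there is none. Let its level be $i_0\le i$. Condition on its input, which has at most $\ell^{d_{\mathcal S}}$ members.

For each later passage from level $k-1$ to level $k$ in the chain, toss the sampling coins in advance for all action cells of level $m_{k-1}$. Let $Y$ count the members of $\mathcal W(X,m)$ that descend from the input and whose ancestors are kept in all these passages. The list has length at most $Y$. Let $Y_k$ be the conditional expectation of $Y$ given the coins through level $k$, so that $Y_i=Y$.

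For $k\ge1$, a single action cell of level $m_{k-1}$ contributes to $Y_k$ at most
$$\min\{W^\star,(\rho_{m_{k-1}}/\rho_j)^{d_{\mathcal A}}\}\prod_{n=k+1}^i\frac\Lambda{b_n}\le\Gamma U_{k-1}\,\ell\,\frac{U_i}{U_k}\le\ell^{d_{\mathcal S}+1}\Gamma U_i=:y.$$
The same bound holds for the root's input, since $m_0=0$. Hence $Y_{i_0}\le\ell^{d_{\mathcal S}}y$.

For $k>i_0$, given the earlier coins, $Y_k$ is a sum of independent variables in $[0,y]$ with total mean $Y_{k-1}$. The conditional expectation of $\exp(Y_k/y)$ is therefore at most $\exp(2Y_{k-1}/y)$. So $Y_k\le2Y_{k-1}+\Lambda y$, except with probability $\exp(-\Lambda)$. Iterating gives $Y\le2^j(\ell^{d_{\mathcal S}}+\Lambda)y$. A union bound over the polynomially many potential lists completes the proof. ∎

**Proposition D.4.** There is a $c_1$, depending only on the dimensions, such that if $\Delta\ge\ell^{c_1}\epsilon_q$, then
$$\mathbb E\big[J(\phi^+)-J(\phi)\big]\ge\ell^{-(d_{\mathcal A}+7)}\Delta.$$

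*Proof.* We take $c_1\ge2$ and fix it at the end. No implicit exponent below depends on it.

*Step 1: Choice of scale.* Apply (5) to a $\gamma$-regular optimal policy. One of its $M$ maps, say $f$, satisfies $\int A_\phi(s,f(s))_+\,ds\ge\Delta/(M\bar\kappa)$. Let $E_j=\{s:A_\phi(s,f(s))\ge10\sigma_j\}$. Since $A_\phi\le\sigma_0$,
$$A_\phi(s,f(s))_+\le10\sigma_{q-1}+\sum_{j=1}^{q-1}10\sigma_{j-1}\mathbf 1_{E_j}(s).$$
As $\Delta\ge\ell^2\rho_q$, the first term is at most $\Delta/(2M\bar\kappa)$. So for some $j<q$, the volume $v=\lambda(E_j)$ satisfies
$$v\rho_j\ge\Delta/\ell^2.\tag{11}$$

*Step 2: States that lag behind their neighbors.* Let $\bar h(X)$ be the $\mu_\phi$-average of $h_\phi$ over $X$. Say that $s$ *lags at level $i$* if $h_\phi(s)<\bar h(X_i(s))-3\sigma_i$. For $s'\in X_i(s)$, Lipschitz continuity of $Q_\phi$ gives
$$A_\phi(s,\phi(s'))\ge h_\phi(s')-h_\phi(s)-\sigma_i.$$
If $s$ lags at level $i\le j$, the $\mu_\phi$-average of the right side over $s'\in X_i(s)$ is at least $2\sigma_i$. By Assumption 2.3, the copy move of level $i$ then has
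$$\mathbb E\big(A_\phi(s,\psi(s))-7\sigma_q\big)_+\ge(\kappa/\bar\kappa)\sigma_i.$$

Suppose that the states lagging at some level $i\le j$ have volume at least $v/2$. Then one level accounts for volume at least $v/(2q)$. By (6) and (11), its copy move gains at least $\Delta/\ell^3$ in expectation. It is drawn with probability at least $1/\ell$, and we are done. From now on assume that these states have volume less than $v/2$.

*Step 3: A good sheet.* By (11), Lemma B.3 applies with $K=\ell^3$, and the atypical cells have volume at most $v/8$. Put
$$W^\star=\frac8v\int W\,d\lambda\lessapprox\rho_j^{-w}/v.$$
Remove from $E_j$ the lagging states, the atypical cells, and the states with $W>W^\star$. By Markov's inequality, the remaining set $E$ has volume at least $v/4$. Take the plan and sheet given by Lemma D.1. Every sheet cell meets $E$, so the hypothesis of Lemma D.3 holds.

Let $X$ be a level-$i$ sheet cell. It contains some $s\in E$ with $f(s)\in B(X)$. Let $a$ be the center of the level-$m$ ancestor of $B(X)$, where $m\le m_i\le i$. Then
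$$\bar A(X,a)\ge Q_\phi(s,f(s))-\sigma_m-\bar h(X)\ge A_\phi(s,f(s))-\sigma_m-3\sigma_i\ge10\sigma_j-4\sigma_m.$$
By (Q1) and (Q2), the sheet is good.

*Step 4: The caps are not reached.* We claim that
$$\Gamma\lessapprox v^{-D-1}\rho_j^{-D}.\tag{12}$$
If $\theta=0$, then $D=d_z$, and (12) follows from $\Gamma\le W^\star\rho_j^{-d_{\mathcal S}}$.

Let $\theta>0$. The term $i=j$ in $\Gamma$ is at most $\rho_j^{-d_{\mathcal S}}$. For $i<j$, take $k$ from part 3 of Lemma D.1. Using $\min\{x,y\}\le x^{1-\theta}y^\theta$ and $U_i\ge U_k$, the $i$-th term is
$$\lessapprox(W^\star)^{1-\theta}\,(v\rho_j)^{-\theta d_{\mathcal A}}\;\nu_k^{\theta d_{\mathcal A}-1}\;\rho_k^{\theta\gamma d_{\mathcal A}-d_{\mathcal S}}.$$
The exponent of $\nu_k$ is nonnegative and that of $\rho_k$ is nonpositive. So we may replace $\nu_k$ by $1$ and $\rho_k$ by $\rho_j$. The result is $\lessapprox v^{-(1-\theta)-\theta d_{\mathcal A}}\rho_j^{-D}$, and (4) gives (12).

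The lists in Lemma D.3 have length $\lessapprox\Gamma\rho_i^{d_{\mathcal S}}$, while $\mathrm{cap}_i=\lfloor\nu t_q\rho_j^2\rho_i^{d_{\mathcal S}}\rfloor$. By $\nu\gtrapprox v$, (12) and (11),
$$\frac{\nu t_q\rho_j^2}{\Gamma}\gtrapprox t_q(v\rho_j)^{D+2}\gtrapprox(\Delta/\epsilon_q)^{D+2}\ge\ell^{c_1}.$$
List lengths are integers. Hence, for large enough $c_1$, no list at a sheet cell exceeds its cap, except with negligible probability. On this event the ideal and relaxed searches coincide.

*Step 5: The gain.* By Lemma D.2, the root call with this plan succeeds with probability at least $1/2$. In that case Lemma B.2, (7) and (11) give
$$J(\phi^+)-J(\phi)\ge\rho_j\nu/\ell\ge\ell^{-(d_{\mathcal A}+5)}\Delta.$$
The plan is drawn with probability at least $1/\ell$, and every move has nonnegative gain by (6). ∎

## E Proof of Theorem 4.2

We return to the real process. Let $\eta=\ell^{-(d_{\mathcal A}+7)}$. Up to a negligible error, every episode of epoch $q$ satisfies
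$$\mathbb E[\Delta(\phi^+)\mid\text{past}]\le\min\big\{\Delta(\phi),\ (1-\eta)\Delta(\phi)+\eta\,\ell^{c_1}\epsilon_q\big\}.$$
The first bound follows from Lemmas B.1 and B.2. The second follows from the first if $\Delta(\phi)<\ell^{c_1}\epsilon_q$, and from Proposition D.4 otherwise.

An epoch has $\ell/\eta$ episodes, and $(1-\eta)^{\ell/\eta}\le\exp(-\ell)$ is negligible. Thus $\mathbb E\Delta(\phi)\lessapprox\epsilon_q$ at the end of epoch $q$ and throughout epoch $q+1$. We have $\epsilon_q\le\ell\epsilon_{q+1}$, and in the first epoch $\Delta(\phi)\le1\le\ell^2\epsilon_2$. Hence $\mathbb E\Delta(\phi)\lessapprox\epsilon_q$ in every episode of epoch $q$.

By Lemma B.1, Proposition C.1 and (3), each episode has expected regret
$$\lessapprox t_q\epsilon_q=t_q^{1-1/d_{\rm eff}}\lessapprox T^{1-1/d_{\rm eff}}.$$
There are at most $\ell^{d_{\mathcal A}+9}$ episodes in total, and $\log\ell=O(\sqrt{\log T\,\log\log T})$. This proves the theorem. ∎

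## F Proof of Theorem 4.3

**Parameters.** With $w,\theta,D$ as above, let
$$(x,y)=\begin{cases}(1,\ w/d_{\mathcal A})&\text{if }\theta=0,\\(1,\ 1-\gamma)&\text{if }\theta=1,\\ \big((1-w/d_{\mathcal A})/\gamma,\ w/d_{\mathcal A}\big)&\text{if }0<\theta<1.\end{cases}$$
In each case $x,y\in[0,1]$, and
$$d_{\mathcal A}y\le w,\qquad\gamma x+y\le1,\qquad d_{\mathcal S}x+d_{\mathcal A}y=D.\tag{13}$$

Let $\epsilon=(2^{d_{\mathcal S}}T)^{-1/(D+2)}$. Partition $\mathcal S$ into cubes, called blocks, of side $1/n$, where $n=\lfloor\epsilon^{-x}\rfloor$. Define the action grid
$$\mathcal G=\tfrac\epsilon4\,\{0,1,\dots,4\lfloor\epsilon^{-y}\rfloor-1\}^{d_{\mathcal A}}\subset[0,\epsilon^{1-y}]^{d_{\mathcal A}}.$$
Then $|\mathcal G|\ge4$, and $T\epsilon^2\lambda(X)\le|\mathcal G|$ for each block $X$.

**Instances.** Choose $a_X\in\mathcal G$ for each block. For $s\in X$, put
$$F(s,a)=\tfrac14\Big[\big(\min\{\epsilon/8-\|a-a_X\|,\ \mathrm{dist}(s,\partial X)\}\big)_+-\mathrm{dist}(a,\mathcal G)\Big].$$
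We call the first term in brackets the bump. It vanishes on block boundaries, so $F$ is $\frac12$-Lipschitz. Also $|F|\le\frac14$.

Let $r(s,a)=s^{(1)}$, the first coordinate of $s$. Let the transition density be $1+F(s,a)\chi(s')$, where $\chi(s')=2s'^{(1)}-1$. It lies in $[\frac34,\frac54]$. Hence Assumptions 2.1–2.3 hold with $L_r=L_p=C=1$, $\alpha=\frac14$, $\kappa=\frac34$ and $\bar\kappa=\frac54$.

Let $F^\star(s)=\max_aF(s,a)=F(s,a_X)$. Define $\xi$ by $\xi=\frac16+\xi\int\chi F^\star d\lambda$. Since $|\int\chi F^\star d\lambda|\le\frac18$, we have $\xi\in[\frac17,\frac15]$. The function $h(s)=s^{(1)}+\xi F^\star(s)$ satisfies $\int\chi h\,d\lambda=\xi$, so it solves the optimality equation with $J^\star=\int h\,d\lambda$. Consequently,
$$\mathrm{gap}(s,a)=\xi\big(F^\star(s)-F(s,a)\big)\ge\mathrm{dist}(a,\mathcal G)/28,\qquad\mathbb E\,\mathcal R(T)\ge\mathbb E\sum_{t<T}\mathrm{gap}(s_t,a_t)-2.$$

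**Zooming dimension.** Up to a factor depending on the dimensions, the $\beta$-covering number of $\mathcal Z_\beta$ is at most
$$\beta^{-d_{\mathcal S}}\min\big\{|\mathcal G|,\ (1+\epsilon^{1-y}/\beta)^{d_{\mathcal A}}\big\}\le4^{d_{\mathcal A}}\beta^{-d_{\mathcal S}-d_{\mathcal A}y}\le4^{d_{\mathcal A}}\beta^{-d_z}.$$
Here we use the first entry of the minimum for $\beta\le\epsilon$, and the second for $\epsilon<\beta\le1$.

**Policy regularity.** The policy equal to $a_X$ on each block $X$ is optimal. By (13), its integral in (2) is at most
$$\epsilon^{1-y}\min\{1,d_{\mathcal S}n\|u\|\}\le d_{\mathcal S}\,\epsilon^{1-y-\gamma x}\|u\|^\gamma\le d_{\mathcal S}\|u\|^\gamma.$$
So every instance belongs to $\mathfrak M(d_z,\gamma)$, with $M=1$ and $L=d_{\mathcal S}$.

**Information.** Draw the $a_X$ independently and uniformly from $\mathcal G$. Fix a block $X$ and the choices in all other blocks. Let $\mathbb P_a$ be the law of the trajectory and the algorithm's random seed when $a_X=a$. Let $\mathbb P_\varnothing$ be the law when the bump in $X$ is removed.

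The two kernels differ only at pairs $(s,a')$ with $s\in X$ and $\|a'-a\|<\epsilon/8$. These sets are disjoint for distinct $a\in\mathcal G$. On them, the one-step relative entropy in nats is at most the chi-square divergence, which is at most $\frac49(\epsilon/32)^2\le\epsilon^2/100$. The expected number of visits to $X$ is at most $1+\frac54T\lambda(X)$. By the chain rule,
$$\frac1{|\mathcal G|}\sum_a\mathrm{KL}(\mathbb P_\varnothing\,\|\,\mathbb P_a)\le\frac{\epsilon^2\big(1+\frac54T\lambda(X)\big)}{100\,|\mathcal G|}\le\frac3{200}.$$
By Pinsker's inequality, the average of $\|\mathbb P_\varnothing-\mathbb P_a\|_{TV}$ over $a$ is at most $\frac14$.

**Regret.** Let $X^\circ=\{s\in X:\mathrm{dist}(s,\partial X)\ge\epsilon/8\}$. Since $1/n\ge\epsilon$, its volume is at least $(3/4)^{d_{\mathcal S}}\lambda(X)$. On $X^\circ$, every action at distance at least $\epsilon/8$ from $a_X$ has gap at least $\epsilon/224$.

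For $t\ge1$, let $Z_{t,a}$ be the fraction of states in $X^\circ$ at which the algorithm would play at distance less than $\epsilon/8$ from $a$ at time $t$. It is a function of the seed and the history before $s_t$, and $\sum_aZ_{t,a}\le1$. Therefore
$$\frac1{|\mathcal G|}\sum_a\mathbb E_aZ_{t,a}\le\frac1{|\mathcal G|}+\frac14\le\frac12.$$
Given that history, $s_t$ has density at least $\frac34$. So, averaged over $a_X$, block $X$ contributes at least $(3/4)^{d_{\mathcal S}+1}\lambda(X)\,\epsilon/448$ to the expected gap at time $t$.

Summing over blocks and over $1\le t<T$, the expected regret averaged over instances is at least
$$(3/4)^{d_{\mathcal S}+1}\,\frac{\epsilon\,(T-1)}{448}-2\ge c'\,T^{1-1/d_{\rm eff}}-2.$$
Some instance has expected regret at least this average. ∎
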